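# Moment explosion in autoregressions that are stable at every instant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear time series whose coefficients follow a Gaussian random walk of step size $\sigma$, confined to the region where the model with frozen coefficients is stable. The boundary of the region is assumed to contain a regular double unit root. This holds for autoregressions of order at least two, in ordinary or partial correlation coordinates, and for vector autoregressions. If each step is truncated to the region and $\sigma$ is small, every moment of order at least $C\sigma^{1/5}$ grows exponentially in time. For a bounded region a stationary solution exists, but its range of finite moments shrinks to zero as the coefficients are slowed down. Under other constraints, including conditioning of the whole path, each fixed moment of order above two grows exponentially once $\sigma$ is small. For the truncated random walk on partial correlations used by Godsill, Doucet & West (2004), we prove matching bounds as $\sigma\to0$. The variance has growth rate of order $\sigma^{2/5}$ at every fixed model order $P\ge2$, and the critical moment is of order $\sigma^{1/5}$ when $P=2$.

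**Key words:** heavy tails; partial correlation coefficients; products of random matrices; stability constraints; time-varying autoregression

## 1 Introduction

This paper asks whether a time-varying autoregression is stabilized by making its coefficients stable at each instant. The models have the form

$$
\begin{aligned}
x_t&=A(\theta_t)x_{t-1}+Be_t &&\text{Signal}\\
\theta_t&\sim f(\theta_t|\theta_{t-1}) &&\text{Coefficients}
\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^d$ and $\theta_t$ lies in an open set $\Theta\subset\mathbb R^m$. The matrix $A(\theta)$ is smooth on $\mathbb R^m$ and has spectral radius below one throughout $\Theta$. The $e_t$ are independent standard Gaussian vectors, independent of $x_0$ and of the coefficient path. We write $M_{s,t}=A(\theta_t)\cdots A(\theta_{s+1})$.

An unrestricted random walk for $\theta_t$ eventually produces unstable coefficients, so it is common to confine the walk to $\Theta$. Godsill, Doucet & West (2004) do this in the main application of their particle smoother. They model speech by a truncated Gaussian evolution of partial correlation (PARCOR) coefficients, in order to suppress oscillations that speech does not exhibit. Related audio models appear in Vermaak, Andrieu, Doucet & Godsill (2002) and Fong, Godsill, Doucet & West (2002). The same constraint is widely used for vector autoregressions in macroeconomics (Cogley & Sargent, 2005; Koop & Potter, 2011).

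Existing theory suggests that the constraint should work when the coefficients move slowly. Slow variation preserves stability if the roots keep a fixed distance from the unit circle (Desoer, 1970; Moulines, Priouret & Roueff, 2005). Switching between stable regimes can destroy second moments (Francq & Zakoïan, 2001), and random recursions often have power tails (Kesten, 1973; de Saporta, 2005). We are not aware of an earlier result that determines the moments when the steps are small and the walk can reach the boundary of stability.

We show that slow variation then has the opposite effect to the one intended. The only structural condition is a regular double unit root on the boundary, Assumption 1 below. The following statements hold for sufficiently small step size $\sigma$.

* If each step is truncated to $\Theta$, all moments of order $q\ge C\sigma^{1/5}$ grow exponentially, from every initial distribution. For bounded $\Theta$ there is a stationary solution, and these moments of it are infinite. In particular it has no mean (Theorem 2).
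* For each fixed $q>2$, exponential growth also holds for a much wider class of constraints, including conditioning of the whole path. The required smallness of $\sigma$ depends on $q$ (Theorem 3).
* For the truncated PARCOR random walk of fixed order $P\ge2$, the growth rate of the variance is exactly of order $\sigma^{2/5}$. When $P=2$, the exponent $1/5$ is also exact (Theorem 4).

The proofs borrow several tools. Rescaling near a Jordan block is familiar from Derrida & Gardner (1984) and Pinsky & Wihstutz (1988), who treat independent or white noise perturbations. Averaging over the phase of a random oscillator follows Arnold, Papanicolaou & Wihstutz (1986). We also use Furstenberg's (1963) theorem and the Schur recursion (Simon, 2005).

Section 2 describes the constraints and establishes stationarity. Section 3 explains the mechanism of growth. Sections 4 and 5 treat random walks on autoregressive and PARCOR coefficients, and Section 6 is a discussion. Formal statements and proofs are in the appendices.

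## 2 Stability constraints and stationarity

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. A fixed positive definite matrix in place of $I$ is covered by a linear change of $\theta$. The *truncated walk* has transition density

$$
f(\theta'|\theta)=\frac{\varphi_\sigma(\theta'-\theta)1_\Theta(\theta')}{Z(\theta)},\qquad Z(\theta)=\int_\Theta\varphi_\sigma(\theta'-\theta)\,d\theta'. \tag{2}
$$

More generally, we consider priors, possibly depending on the horizon $t$, such that

$$
\Pr(dx_0,d\theta_{0:t})\ \ge\ c_\sigma\,\mu(dx_0,d\theta_0)\prod_{s=1}^t\varphi_\sigma(\theta_s-\theta_{s-1})1_\Theta(\theta_s)\,d\theta_s . \tag{3}
$$

Here the probability measure $\mu$ and the constant $c_\sigma>0$ do not depend on $t$. The product is the law of the *killed walk*, in which paths that leave $\Theta$ are discarded. Condition (3) holds for (2), and for the walk that stays put when a step is inadmissible. It also holds for the walk conditioned to remain in $\Theta$ up to the horizon, which is the type of construction used by Cogley & Sargent (2005).

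Suppose that $\Theta$ is bounded. The chain (2) is then ergodic and reversible, with stationary density proportional to $Z$. This density tends to the uniform density as $\sigma\to0$. Hence, for the stationary chain and fixed $n$,

$$
E\max\{n^{-1}\log\|M_{0,n}\|,-1\}\ \longrightarrow\ \frac1{|\Theta|}\int_\Theta\max\{n^{-1}\log\|A(\theta)^n\|,-1\}\,d\theta .
$$

The right side is negative for large $n$, by the spectral radius formula and bounded convergence. The Lyapunov exponent $\inf_n n^{-1}E\log\|M_{0,n}\|$ is therefore negative for small $\sigma$.

For stationary ergodic coefficients with finite $\log^+$ moments, a negative exponent implies that $x_t=\sum_{s\le t}M_{s,t}Be_s$ converges almost surely and is the unique stationary solution (Brandt, 1986; Bougerol & Picard, 1992). We measure its tails by the *moment index*

$$
\kappa(\sigma)=\sup\{q\ge0:E|x_t|^q<\infty\}.
$$

## 3 Growth near a double unit root

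**Assumption 1** *There is a boundary point $\theta^*$ of $\Theta$ with the following properties.*

1. *$A(\theta^*)$ has the eigenvalue 1 with algebraic multiplicity two and geometric multiplicity one. Its other eigenvalues have modulus below one.*
2. *The sum and the product of the two eigenvalues near 1 have linearly independent gradients at $\theta^*$.*
3. *Near $\theta^*$, the set $\Theta$ consists of all $\theta$ for which $A(\theta)$ has spectral radius below one.*
4. *Some column of $B$ has non-zero spectral projection on the generalized eigenspace of 1.*

Such a point lies on a standard kind of edge of the stability region (Seyranian & Mailybaev, 2003).

Here is an informal account of what happens there. Near $\theta^*$ one component of the signal behaves as an oscillator $\ddot w+v\dot w+uw=0$, and stability means $u,v>0$. During one period, $u$ changes by about $\sigma u^{-1/4}$. This is comparable with $u$ when $u\asymp\sigma^{4/5}$. Each return of the walk to this layer changes the logarithm of the amplitude by an amount of order one, which is positive on average.

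With probability bounded below, the walk spends $D^2/\sigma^2$ steps in a box of side $D$ next to the edge. It makes about $D\sigma^{-4/5}$ returns, while the total damping is about $D^3/\sigma^2$. Taking $D$ to be a small multiple of $\sigma^{3/5}$ gives amplification $\exp(c\sigma^{-1/5})$ at a fixed cost in probability. Such episodes can follow one another.

Appendix A turns this account into a proof. Under Assumption 1 and (2), for small $\sigma$,

$$
\liminf_{t\to\infty}\frac1t\log E|x_t|^q\ \ge\ c\,q^2\sigma^{2/5},\qquad C\sigma^{1/5}\le q\le2. \tag{4}
$$

There is also a second mechanism, in which the walk never touches the boundary. Averaging over the phase gives the $q$th moment an effective potential proportional to $u^{-2}$. For $q>2$ this outweighs the cost of keeping the walk close to the boundary. That is why these moments grow under every prior satisfying (3).

## 4 Example 1: Random walks on autoregressive coefficients

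Consider $z_t=\sum_{i=1}^Pa_{t,i}z_{t-i}+e_t$ with $P\ge2$. Take $\theta=a$, let $\Theta$ be the stability region, and put $x_t=(z_t,\dots,z_{t-P+1})'$. Then $\Theta$ is bounded and $A$ is the companion matrix.

At $\theta^*=(2,-1,0,\dots,0)$ the characteristic polynomial is $\lambda^{P-2}(\lambda-1)^2$. The first unit vector is cyclic for a companion matrix, which gives parts 1 and 4 of Assumption 1. On the plane $a_3=\dots=a_P=0$, the sum and product in part 2 are $a_1$ and $-a_2$. Part 3 holds by definition. Thus the truncated walk has $\kappa(\sigma)\le C\sigma^{1/5}$ for small $\sigma$.

Next consider a vector autoregression with at least two variables, any number of lags and non-singular noise covariance. Let all its autoregressive coefficients vary. Choose $\theta^*$ so that the first lag matrix has leading block $\begin{pmatrix}1&1\\0&1\end{pmatrix}$ and all other coefficients vanish.

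A perturbation $(\Delta_{ij})$ of this block changes its trace and determinant, to first order, by $\Delta_{11}+\Delta_{22}$ and $\Delta_{11}+\Delta_{22}-\Delta_{21}$. These are independent, and the companion system is controllable. Assumption 1 therefore holds, and the growth bounds of Theorems 2 and 3 apply. The stability region is now unbounded, so we make no claim of stationarity.

The double root is essential. For a scalar first order model under (2), $\sup_aE(|a_t|^q\mid a_{t-1}=a)<1$, and all stationary moments are finite.

## 5 Example 2: The random PARCOR model for speech

### 5.1 Model specifications

Let $\theta=\rho\in(-1,1)^P$, with $P\ge2$. Starting from $\Phi_0=\tilde\Phi_0=1$, the Levinson recursion is

$$
\Phi_k=\Phi_{k-1}-\rho_kz\tilde\Phi_{k-1},\qquad \tilde\Phi_k=z\tilde\Phi_{k-1}-\rho_k\Phi_{k-1}. \tag{5}
$$

The autoregressive coefficients are defined by $\Phi_P(z)=1-\sum_ia_iz^i$. The vector $\rho_t$ follows (2), so its coordinates are independent truncated walks. This is the random PARCOR model of Godsill *et al.* (2004) with their mean reversion coefficient $\beta$ equal to one, the value used in their experiments.

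Take $\theta^*=(1,-1,0,\dots,0)$, which gives the same matrix as in the scalar case of Section 4. On the plane $\rho_3=\dots=\rho_P=0$, the sum and product in part 2 are $\rho_1(1-\rho_2)$ and $-\rho_2$. Their gradients at $\theta^*$ are independent. Part 3 is the Schur–Cohn criterion. Hence Assumption 1 holds.

The original model also has an independent log-normal innovation variance. If that process is stationary, it only multiplies the innovation terms in our moment bounds by constants, so we omit it.

### 5.2 Results

Fix $P\ge2$ and suppose $E|x_0|^2<\infty$. For small $\sigma$, Theorems 2 and 4 give

$$
c\sigma^{2/5}\le\liminf_t\frac{\log E|x_t|^2}{t}\le\limsup_t\frac{\log E|x_t|^2}{t}\le C\sigma^{2/5}. \tag{6}
$$

They also give $\kappa(\sigma)\le C\sigma^{1/5}$, and

$$
c\sigma^{1/5}\le\kappa(\sigma)\le C\sigma^{1/5}\qquad\text{when }P=2 .
$$

The bounds (6) determine the safety margin needed to repair the variance. Replace $a_{t,i}$ by $e^{-i\delta}a_{t,i}$, which multiplies every pole by $e^{-\delta}$. If $\psi_j$ is the original impulse response at lag $j$, the stationary variance becomes $\sum_je^{-2\delta j}E\psi_j^2$.

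With $x_0=0$ and stationary coefficients, $E|x_t|^2$ is within a factor $P$ of $\sum_{j<t}E\psi_j^2$. By (6), for small $\sigma$, the new variance is therefore infinite when $0\le\delta\le c'\sigma^{2/5}$ and finite when $\delta\ge C'\sigma^{2/5}$. The necessary margin is of much larger order than the step size.

## 6 Discussion

For a small truncated step in a bounded region, instantaneous stability gives a stationary signal. Under Assumption 1 it does not control the moments, and no fixed moment survives as $\sigma\to0$. The growth bounds allow any initial distribution, including a filtering distribution at fixed hyperparameters. They therefore apply to forecasts made after any finite data record. They do not affect the validity of particle smoothing over a fixed interval.

The episodes constructed in the proof are rare, so short simulations may not reveal them. The margin in Section 5.2 restores the variance. Another remedy is to use the PARCOR coefficients in a normalized lattice filter (Gray & Markel, 1975), whose state update cannot increase energy.

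Our results are asymptotic in $\sigma$ for a fixed model. We have not computed the constants, so we make no assertion about a particular numerical step size. We have not determined the exact order of $\kappa$ for $P>2$, or whether the threshold 2 is sharp for the conditioned walk. We also leave open whether paths explode almost surely when $P$ is large and $\sigma$ is fixed.

## A Proof of moment growth

Assumption 1 holds throughout, and $\sigma$ is sufficiently small. Positive constants $c,C$ depend only on $(A,B,\Theta)$ unless stated otherwise. Constants $c_\sigma$ may also depend on $\sigma$, $q$ and the initial law, but not on time. Put

$$
\epsilon=\sigma^{2/5},\qquad \ell=\log(1/\sigma),\qquad J(U)=\begin{pmatrix}0&1\\-U&0\end{pmatrix}.
$$

### A.1 Local coordinates

Near $\theta^*$, smooth spectral projections split $A(\theta)$ into a $2\times2$ block and a strictly stable block. The logarithm of the first block is non-zero and nilpotent at $\theta^*$, so it can be put smoothly in companion form. Hence there is a smooth invertible $S(\theta)$ such that

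$$
S^{-1}AS=\operatorname{diag}\left\{\exp\begin{pmatrix}0&1\\-u&-v\end{pmatrix},\ A_-\right\},\qquad\|A_-(\theta)\|\le\lambda<1 .
$$

Locally $\Theta=\{u>0,v>0\}$. The sum and product of the two eigenvalues are $2-u-v+O(u^2+v^2)$ and $e^{-v}$. Thus $\nabla u$ and $\nabla v$ are independent.

Translate, rotate and dilate the parameter so that $\theta^*=0$ and $\nabla u(0)$ is the first unit vector. This changes $\sigma$ by a constant factor. Let $y$ consist of the last $m-1$ coordinates. Use $(u,y)$ as a chart, and put $(U,Y)=(u,y)/\epsilon^2$.

Since $\partial v/\partial y\ne0$, we can fix $y^\circ$ so that the linear part of $v$ is at least one on $\{0\le u\le3,\ |y-y^\circ|_\infty\le3\}$. For $1\le H\le\epsilon^{-1/2}$ define

$$
\mathcal R_H=\{0<U<2H,\ |Y-Hy^\circ|_\infty<2H\}.
$$

On the larger box with 3 in place of 2, we have $|\theta|\le C\epsilon^{3/2}$ and $0<v\le C\epsilon^{3/2}$. In particular this box lies in $\Theta$.

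Write the increment of $(U,Y)$ at time $t$ as $\sqrt\epsilon\,\xi_t$. The *ideal walk* draws $\xi_t$ from the standard Gaussian law conditioned on $|\xi_t|_\infty\le\ell$ and $U_t>0$. Its coordinates are independent.

**Lemma 1** *(a) Start the ideal walk and the chain (2) at the same point of $\mathcal R_H$. Stop them on leaving $\mathcal R_H$ or after $\epsilon^{-2}$ steps. The total variation distance between their laws tends to zero, uniformly in $H$ and the starting point.*

*(b) On the time scale $\epsilon t$, and for convergent starting values, $(U,Y-Hy^\circ)$ under the ideal walk converges weakly, locally uniformly in time, to a reflected Brownian motion and an independent Brownian motion.*

**Proof.** (a) On the larger box the derivative of the chart is $I+O(\epsilon^{3/2})$. The two unnormalized transition densities therefore have ratio $1+O(\epsilon^{3/2}\ell^2)$ on the support of the ideal one. The chain (2) puts mass $O(\sigma^{10})$ outside this support, and both normalizing constants are bounded below. The Hellinger affinity of one step is thus at least $1-C\epsilon^3\ell^4$. That of the stopped paths is at least $1-C\epsilon\ell^4$.

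(b) Generate $U$ by proposing a symmetric increment and redrawing it if the new value is not positive. A redraw increases the increment and leaves $U\le2\ell\sqrt\epsilon$. Thus $U$ is at least the Skorokhod reflection of the proposed walk. Their difference cannot increase between redraws, so it never exceeds $2\ell\sqrt\epsilon$. Now apply Donsker's theorem. ■

For a solution of $\tilde x_t=A(\theta_t)\tilde x_{t-1}$, write

$$
S(\theta_t)^{-1}\tilde x_t=(w_t,\epsilon p_t,\zeta_t),\qquad X_t=(w_t,p_t),\qquad \|X\|_V^2=w^2+p^2/V .
$$

Call the vector *aligned* if $X\neq0$ and $|\zeta|\le\epsilon|X|$.

**Lemma 2** *Suppose that $\theta_{t-1}\in\mathcal R_H$, $|\xi_t|_\infty\le\ell$ and $U_t>0$. If $\tilde x_{t-1}$ is aligned, so is $\tilde x_t$. Moreover, for $1/2\le V\le3\epsilon^{-1/2}$,*

$$
\|X_t-e^{\epsilon J(U_t)}X_{t-1}\|_V\le\eta_t\|X_{t-1}\|_V,\qquad \eta_t=C\epsilon^{3/2}(1+|\xi_t|). \tag{7}
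$$

**Proof.** The change of basis $S(\theta_t)^{-1}S(\theta_{t-1})$ is $I+O(\sigma|\xi_t|)$. Alignment gives $|(w,\epsilon p,\zeta)|\le3\|X\|_V$. Hence the change of basis alters $X$ by relative amount $O(\sigma|\xi_t|/\epsilon)$ in this norm, and $\sigma/\epsilon=\epsilon^{3/2}$.

The first block then acts on $X$ as $\exp\{\epsilon J(U_t)-\operatorname{diag}(0,v)\}$. In the same norm the two terms in the exponent have sizes $O(\epsilon^{1/2})$ and $O(\epsilon^{3/2})$. This proves (7).

Finally $|X_t|\ge(1-o(1))|X_{t-1}|$, whereas $|\zeta_t|\le(\lambda\epsilon+C\sigma\ell)|X_{t-1}|$. Since $\sigma\ell=o(\epsilon)$, alignment is preserved. ■

### A.2 The limiting oscillator

We use the following form of Furstenberg's theorem; see Bougerol & Lacroix (1985, Part A, Chapters II and III).

**Theorem 1** *(Furstenberg, 1963) Let $g_j$ be independent and identically distributed real $2\times2$ matrices of determinant one, with $E\log\|g_j\|<\infty$. Suppose that their support lies in no compact group and preserves no finite union of lines. Then $k^{-1}E\log|g_k\cdots g_1X|$ converges to a positive constant, uniformly over unit vectors $X$.*

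Let $U$ be a reflected Brownian motion with $U(0)\in[0,1]$, and let $\dot X=J(U)X$. A *cycle* consists of an ascent until $U\ge2$, followed by a descent until $U\le1$. Let $g_j$ be the transfer matrix of the $j$th cycle.

**Lemma 3** *There is an integer $k$ such that $E\log|g_k\cdots g_1X|\ge2$ for every unit vector $X$ and every $U(0)\in[0,1]$.*

**Proof.** The matrices are independent and have determinant one. Those with $j\ge2$ are identically distributed.

The logarithmic norm of an ascent is at most twice its duration, which has bounded mean. During a descent the energy $\mathcal E=p^2+Uw^2$ satisfies $d\mathcal E=w^2dU$, so it is a non-negative local martingale. Consequently $E\log\|g_j\|\le C$, uniformly in $U(0)$.

Fix $1<V<2$ and $r>0$. Consider paths that move quickly from 1 to $V$, remain near $V$ for time $r$, and then move quickly above 2 and below 1. Every tube around such a path has positive probability. The support of $g_2$ therefore contains $e^{rJ(V)}$. For each $V$ these matrices act transitively on lines. Two different values of $V$ give groups with no common invariant ellipse, so the support lies in no compact group.

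Apply Theorem 1 to $g_2,g_3,\dots$, and use $|g_1X|\ge1/\|g_1\|$ for the first cycle. ■

**Lemma 4** *Let $q>2$ and let $U$ be Brownian motion. There are compact intervals $I\subset\operatorname{int}I'$, with $I'\subset(1,\infty)$, and a constant $c_q>0$ such that*

$$
E\left[|X(\tau)|^q;\ U[0,\tau]\subset\operatorname{int}I',\ U(\tau)\in\operatorname{int}I\right]\ge e^{c_q\tau}
$$

*for all large $\tau$, uniformly over $U(0)\in I$ and $|X(0)|=1$.*

**Proof.** Constants in this proof may depend on $q$. Rescale $U$, $p$ and time by $K$, $K^{1/2}$ and $K^2$ respectively. The generator becomes

$$
\mathcal L=\tfrac12\partial_U^2+K^{5/2}\mathcal D,\qquad \mathcal D=p\,\partial_w-Uw\,\partial_p .
$$

Write $\sqrt U w=\sqrt{\mathcal E}\cos\psi$ and $p=-\sqrt{\mathcal E}\sin\psi$, so that $\mathcal D=\sqrt U\partial_\psi$. Put

$$
s=q/2,\qquad \nu^2=(s-1)(s+2)/8>0,\qquad h(U)=U^{(1-s)/2}\{1-2\cos(\nu\log U)\}.
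$$

We work on $1\le U\le e^{2\pi/\nu}$. The function $h$ is negative at both ends and positive at $e^{\pi/\nu}$. For $F_0=\mathcal E^sh(U)$ we have $\mathcal DF_0=0$ and, differentiating at fixed $(w,p)$,

$$
\partial_U^2F_0=\mathcal E^s\left\{h''+\frac{2s\cos^2\psi}{U}h'+\frac{s(s-1)\cos^4\psi}{U^2}h\right\}.
$$

The average of the bracket over $\psi$ is

$$
h''+\frac sUh'+\frac{3s(s-1)}{8U^2}h=\nu^2U^{-(3+s)/2}>0 .
$$

Integrating the remaining trigonometric polynomial in $\psi$ gives a function $F_1$, smooth for $X\ne0$ and homogeneous of degree $q$ in $X$, such that

$$
\tfrac12\partial_U^2F_0+\mathcal DF_1=\tfrac12\nu^2U^{-(3+s)/2}\mathcal E^s .
$$

Fix a large $K$ and set $F=F_0+K^{-5/2}F_1$. Then $\mathcal LF\ge c|X|^q\ge c'|F|$. Also $F<0$ at the two ends, and $F\ge c|X|^q$ on an interval $I$ around $e^{\pi/\nu}$.

It follows that $e^{-c't}F$, stopped when $U$ reaches an end, is a submartingale. Discarding its negative values at exit gives

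$$
E[|X(t)|^q;\ \text{no exit by time }t]\ge ce^{c't}.
$$

In one further unit of time, with probability bounded below, $U$ ends in $\operatorname{int}I$ while remaining in $(1/2,2e^{2\pi/\nu})$. During this time $|X|$ changes by a bounded factor. Undoing the scaling proves the result. ■

### A.3 Amplification in the truncated walk

Let $\mathcal S_H=\{0<U\le1,\ |Y-Hy^\circ|_\infty\le H\}$.

**Lemma 5** *There are positive constants $\pi_0,c_0,c_*,H_0$ with the following property. Let $H_0\le H\le c_*\epsilon^{-1/2}$ and $n=\lfloor H^2/\epsilon\rfloor$. Start the chain (2) in $\mathcal S_H$ with an aligned vector. There is a stopping time $T\le n$ such that, with probability at least $\pi_0$, we have $\theta_T\in\mathcal S_H$, the vector is aligned at $T$, and $|X_T|\ge e^{c_0H}|X_0|$.*

**Proof.** By Lemma 1(a) it is enough to prove this for the ideal walk, on an event where it remains in $\mathcal R_H$. Define cycles as above, with end times $T_j$ and $T_0=0$. Put

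$$
G_j=\log\frac{|X_{T_j}|}{|X_{T_{j-1}}|}+2\sum_{T_{j-1}<t\le T_j}\eta_t ,
$$

and set $G_j=+\infty$ if the walk has left $\mathcal R_H$ by time $T_j$.

*One cycle.* During an ascent, (7) gives $|X_t|\ge e^{-4\epsilon}|X_{t-1}|$. The duration of the ascent, multiplied by $\epsilon$, has a uniform exponential tail. Indeed, in each stretch of $\lceil1/\epsilon\rceil$ steps the walk reaches 2 with probability bounded below.

During a descent $U_t$ is a martingale. The matrix $e^{\epsilon J(U)}$ preserves $\|\cdot\|_U$, so (7) gives

$$
\|X_t\|_{U_t}\ge e^{-2\eta_t}\|X_{t-1}\|_{U_t}.
$$

For $0<a\le2$, the function $U\mapsto\|X\|_U^{-a}=\{U/(Uw^2+p^2)\}^{a/2}$ is concave. Hence

$$
\|X_t\|_{U_t}^{-a}\exp\Big(-2a\sum_{r\le t}\eta_r\Big),
$$

set to zero on leaving $\mathcal R_H$, is a supermartingale during the descent. At both ends of the descent $U\in[1/2,3]$. Combining the two phases, there is $a_0>0$ such that

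$$
E(e^{-a_0G_j}\mid\mathcal F_{T_{j-1}})\le C, \tag{8}
$$

where $\mathcal F_t$ is the history of the walk.

*A group of cycles.* Take $k$ from Lemma 3 and let $\Sigma=G_1+\dots+G_k$. We claim that there is a constant $M$ such that $E\min(\Sigma,M)\ge1$ for all small $\sigma$. This holds uniformly over $H$, starts in $\mathcal R_H$ with $U_0\le1$, and aligned vectors.

Otherwise choose counterexamples with $\sigma\to0$ and $M\to\infty$, along which $U_0$ and $X_0/|X_0|$ converge. By Lemma 1(b) we may realize the paths of $U$ so that they converge almost surely. Their first $k$ cycle times also converge, because Brownian motion crosses the levels 1 and 2 immediately on reaching them. Over a bounded interval of scaled time, the errors in (7) sum to $O(\epsilon^{1/2}\ell)$. Thus

$$
\liminf\Sigma\ge\log|g_k\cdots g_1X|
$$

for a unit vector $X$. The negative parts are uniformly integrable by (8). Fatou's lemma now contradicts Lemma 3, which proves the claim.

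The variable $\min(\Sigma,M)$ has mean at least one and, by (8), a uniformly bounded two-sided exponential moment. Taylor expansion gives a constant $a>0$ with $Ee^{-a\Sigma}\le e^{-a/2}$. Iterating and applying Markov's inequality,

$$
\Pr\Big(\sum_{j\le kN}G_j\le N/4\Big)\le e^{-aN/4}. \tag{9}
$$

*Confinement.* By optional stopping, a descent reaches $H$ with probability at most $3/H$. Applying optional stopping to $U^2$ shows that its expected scaled duration, up to leaving $(1,H)$, is at most $CH$. Ascents have bounded expected scaled duration. Choose $N=\lfloor c_1H\rfloor$ with $c_1$ small. Then, with probability at least $1/2$, we have $T_{kN}\le n$ and $U<H$ up to that time.

Condition on such a path of $U$. Each coordinate of $Y$ is an independent symmetric walk. By Donsker's theorem it stays within $H$ of its start for $n$ steps with probability at least $c$. Given this, its displacement at $T_{kN}$ points towards the centre of $\mathcal S_H$ with probability at least $1/2$.

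There is therefore a constant $\pi_1>0$ such that, with probability at least $\pi_1$, the walk completes $kN$ cycles by time $n$, stays in $\mathcal R_H$ while doing so, and ends in $\mathcal S_H$.

*Accumulated error.* We have

$$
E\sum_{t\le n}\eta_t\le C\epsilon^{1/2}H^2\le Cc_*H .
$$

Choose $H_0$ large and $c_*$ small. Then the event in (9) and the event $\sum_{t\le n}\eta_t>N/16$ each have probability at most $\pi_1/4$. On the rest of the confinement event, $\log(|X_{T_{kN}}|/|X_0|)\ge N/8$. Alignment follows from Lemma 2. Take $T=\min(T_{kN},n)$. ■

We can now prove the main result.

**Theorem 2** *Under Assumption 1 there are positive constants $\sigma_0,c,C$ such that the truncated walk (2) satisfies*

$$
\liminf_{t\to\infty}t^{-1}\log E|x_t|^q\ge cq^2\sigma^{2/5}
$$

*for every $\sigma<\sigma_0$, every initial law and every $q\in[C\sigma^{1/5},2]$. If $\Theta$ is bounded, the stationary solution exists for these $\sigma$, and $\kappa(\sigma)\le C\sigma^{1/5}$.*

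Higher moments then grow exponentially by Jensen's inequality.

**Proof.** Let $b$ be the column of $B$ in Assumption 1. Condition on everything except the component of $e_s$ that multiplies $b$. A standard Gaussian variable lies within $1/2$ of any given point with probability at most $1/2$. Therefore

$$
E|x_t|^q\ge2^{-1-q}E|M_{s,t}b|^q,\qquad 1\le s\le t. \tag{10}
$$

Take $H=C_1/q$, where $C_1\ge2H_0$ and $\pi_0e^{c_0C_1}\ge e$. Lemma 5 applies when $(C_1/c_*)\sigma^{1/5}\le q\le2$. We bound (10) using paths with three parts.

*Waiting.* Fix a closed ball in $\Theta$. The killed walk spends times $1,\dots,s$ in this ball with probability at least $c_\sigma e^{-C\sigma^2s}$. To see this, enter the concentric half ball at the first step and apply Donsker's theorem to successive stretches of $\lceil\sigma^{-2}\rceil$ steps. The truncated walk dominates the killed walk.

*Entry.* Fix $\theta^\circ$ in the interior of $\mathcal S_H$. For small $\sigma$, the vector $b$ has a non-zero component in the first block of $A(\theta^\circ)$. Both eigenvalues of this block have modulus above $\lambda$. Hence $A(\theta^\circ)^{j_0}b$ is strictly aligned for some $j_0$.

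By continuity, $j_0$ steps in a small neighbourhood of $\theta^\circ$ turn $b$ into an aligned vector with $|X|\ge c_\sigma$. From any point of the waiting ball, such paths have density at least $c_\sigma$.

*Amplification.* Apply Lemma 5 successively $N$ times. With probability at least $\pi_0^N$, the vector is amplified by $e^{c_0HN}$ in at most $Nn$ steps. Average over uniformly distributed entry paths. Some deterministic duration $j\le Nn$ then carries probability at least $\pi_0^N/(Nn)$.

For large $t$ take $N=\lfloor(t-j_0-1)/n\rfloor$ and $s=t-j_0-j$. Combining the three parts with (10) gives

$$
E|x_t|^q\ge c_\sigma\,t^{-1}e^{-C\sigma^2t}\big(\pi_0e^{qc_0H}\big)^N\ge c_\sigma\,t^{-1}e^{N-C\sigma^2t}.
$$

The growth rate is at least $q^2\epsilon/C_1^2-C\sigma^2$. The second term is negligible because $q^2\epsilon\ge c\epsilon^2$ and $\sigma^2=\epsilon^5$.

For bounded $\Theta$, start from the stationary law of Section 2. Then $E|x_t|^q$ is constant in $t$, so it must be infinite. ■

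For the PARCOR model, the growth bound also holds if the untruncated mean is $\beta\rho_{t-1}$ with $0\le1-\beta\le\sigma^{8/5}$. The shift changes the density ratio in Lemma 1(a) by a factor $1+O(\epsilon^{3/2}\ell)$. The waiting estimate is unnecessary, since the transition density is bounded below on the cube.

**Theorem 3** *Under Assumption 1, for every $q>2$ there are $\sigma_q,c_q>0$ such that, for $\sigma<\sigma_q$, every prior satisfying (3) has*

$$
\liminf_{t\to\infty}t^{-1}\log E|x_t|^q\ge c_q\sigma^{2/5}.
$$

**Proof.** It suffices to consider the killed walk. Take $I,I'$ from Lemma 4, and use the starting set

$$
\mathcal S'=\{U\in I,\ |Y-Hy^\circ|_\infty\le1\}.
$$

An $(m-1)$-dimensional Brownian motion started in this cube lies in its interior at a large time $\tau$ with probability at least $c\tau^{-(m-1)/2}$. Fix $\tau$ so that this probability times the bound in Lemma 4 exceeds 8. Then fix a constant $H$ so large that $I'\subset(0,2H)$ and that confining $Y$ as in $\mathcal R_H$ loses at most half of the probability.

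Put $n=\lfloor\tau/\epsilon\rfloor$. Let $\mathcal A$ be the event that, for $n$ steps, the walk has $|\xi_t|_\infty\le\ell$, stays in $\mathcal R_H\cap\{U\in\operatorname{int}I'\}$, and ends in $\operatorname{int}\mathcal S'$. The limiting conditions are open, and the starting points and directions form a compact set. Lemmas 1(b) and 2 therefore give, for the ideal walk and small $\sigma$,

$$
E[|X_n|^q;\mathcal A]\ge3|X_0|^q
$$

from every start in $\mathcal S'$ and every aligned vector.

On $\mathcal A$ the ratio $|X_n|/|X_0|$ is bounded and $Z(\theta_t)=1-O(\sigma^{10})$. By Lemma 1(a), the same inequality holds for the killed walk with 2 in place of 3. Iteration gives a factor $2^N$ after $Nn$ steps. Now use (10) and the waiting and entry steps of the previous proof, with $\mathcal S'$ in place of $\mathcal S_H$. The growth rate is at least $n^{-1}\log2-C\sigma^2$. ■

## B Proof of the upper bounds for the PARCOR model

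**Theorem 4** *Consider the truncated PARCOR walk of Section 5.1, with $\sigma$ sufficiently small.*

*(a) For each fixed $P$, if $E|x_0|^2<\infty$, then $\limsup_t t^{-1}\log E|x_t|^2\le C\sigma^{2/5}$.*

*(b) If $P=2$, then $\kappa(\sigma)\ge c\sigma^{1/5}$.*

We retain $\epsilon=\sigma^{2/5}$; other notation is local to this appendix. For a single coordinate $\rho$, let $d=1-|\rho|$. Its increment $\Delta$ is sub-Gaussian on the scale $\sigma$. The mean increment points towards zero, is $O(\sigma)$, and is $O(\sigma^{10})$ when $d\ge\epsilon^2$.

Choose a smooth monotone map $\rho\mapsto\hat\rho$ that is the identity for $d\ge3\epsilon^2$ and equals $\pm(1-2\epsilon^2)$ for $d\le\epsilon^2$. Its first two derivatives can be taken to be $O(1)$ and $O(\epsilon^{-2})$. By Taylor's formula, the conditional moments of the increment $\hat\Delta$ of $\hat\rho$ satisfy

$$
|E\hat\Delta|\le C\epsilon^3\,1_{\{d\le4\epsilon^2\}}+O(\sigma^{10}),\qquad E\hat\Delta^2\le C\epsilon^5. \tag{11}
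$$

**Proof of (a).**

*Dependence on one coefficient.* Forward induction in (5) shows that $\Phi_k\ne0$ and $|\tilde\Phi_k|\le|\Phi_k|$ in the unit disc. Thus $b=z\tilde\Phi_{k-1}/\Phi_{k-1}$ satisfies $|b|\le|z|$.

Backward induction shows that $\Phi_P$ equals $\Phi_k-g_k\tilde\Phi_k$ times a factor independent of $\rho_1,\dots,\rho_k$. Here

$$
g_P=0,\qquad g_{k-1}=z\,\frac{\rho_k+g_k}{1+\rho_kg_k},\qquad |g_k|\le|z| .
$$

Consequently

$$
R_k:=\frac{\partial_{\rho_k}\Phi_P}{\Phi_P}=\frac{g_k-b}{(1-\rho_kb)-g_k(b-\rho_k)},\qquad |R_k|\le\frac{2}{(1-|z|)\,|1-\rho_kb|},
$$

where we used $|b-\rho_k|\le|1-\rho_kb|$.

Take norms on the circle $|z|=1-\epsilon$, with normalized arc length. Littlewood's subordination theorem states that composition with an analytic self-map of the disc fixing zero does not increase such an $L^2$ norm (Duren, 1970). Applying it to $1/(1-z)$ gives

$$
\|R_k\|_\infty\le2\epsilon^{-2},\qquad\|R_k\|_2\le2\epsilon^{-3/2}. \tag{12}
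$$

Write $\Phi^\rho=\Phi_P$. This polynomial is affine in each coordinate of $\rho$. Changing the coordinates one at a time and using (12), we obtain

$$
\|\Phi^\rho/\Phi^{\hat\rho}-1\|_2\le C\epsilon^{1/2}. \tag{13}
$$

*An adapted norm.* Identify a row vector with a polynomial $h$ of degree below $P$. Then $hA(\rho)=\{h-h(0)\Phi^\rho\}/z$. Define $N_\rho(h)=\|h/\Phi^{\hat\rho}\|_2$. The mean of $h/\Phi^{\hat\rho}$ on the circle is $h(0)$. Hence (13) and the Cauchy–Schwarz inequality give

$$
N_\rho(hA(\rho))\le\frac{\{N_\rho(h)^2-h(0)^2\}^{1/2}+C\epsilon^{1/2}|h(0)|}{1-\epsilon}\le(1+C\epsilon)N_\rho(h).
$$

*Changing the norm.* Updating one coordinate multiplies the weight $|\Phi^{\hat\rho}|^{-2}$ by $|1+\hat\Delta R_k|^{-2}$. Applying (12) at the new parameter gives $|1+\hat\Delta R_k|^{-1}\le1+2|\hat\Delta|\epsilon^{-2}$. Use this when $|\hat\Delta|>\epsilon^2/4$, and Taylor expansion otherwise. In both cases

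$$
|1+\hat\Delta R_k|^{-2}\le1-2\hat\Delta\operatorname{Re}R_k+C\hat\Delta^2\epsilon^{-4}.
$$

By (11) the conditional mean is at most $1+C\epsilon$. The coordinates are conditionally independent, so

$$
E\{N_{\rho_t}(h)^2\mid\rho_{t-1}\}\le(1+C\epsilon)N_{\rho_{t-1}}(h)^2 .
$$

For fixed $\sigma$ the norms $N_\rho$ are uniformly equivalent to the Euclidean norm. Iteration therefore gives $E\|A(\rho_1)\cdots A(\rho_t)\|^2\le C_\sigma e^{C\epsilon t}$, where the subscripts denote time. By reversibility the same bound holds for $M_{0,t}$ in the stationary chain. It holds from every starting point because the transition density is at most $C_\sigma$ times the stationary density. Summing the contributions of $x_0$ and the innovations proves (a). ■

**Proof of (b).** Let $\rho=(\rho_1,\rho_2)$ denote a parameter value, and put

$$
d_i=1-|\rho_i|,\qquad d=\min(d_1,d_2),\qquad v=1+\rho_2,\qquad D=d_1+v^2 .
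$$

*A quadratic form.* For $x=(z,z')$ define

$$
Q_\rho(x)=2z^2-2\rho_1(1-\rho_2)zz'+(1+\rho_2^2)z'^2,\qquad H_\rho(x)=z^2-2\rho_1zz'+z'^2 .
$$

Direct calculation gives

$$
\begin{aligned}
Q_\rho(A(\rho)x)&=Q_\rho(x)-(1-\rho_2^2)H_\rho(x),\\
Q_\rho(x)&=2(z-\rho_1z'+\tfrac12\rho_1vz')^2+\tfrac12\{v^2+(1-\rho_1^2)(1-\rho_2)^2\}z'^2\\
&=H_\rho(x)+(\rho_1z+\rho_2z')^2+(1-\rho_1^2)z^2 .
\end{aligned}
$$

Also $\partial_{\rho_2}Q=2z'(\rho_1z+\rho_2z')$. It follows that

$$
Q\ge cD|x|^2,\qquad H\ge c(d_1/D)Q,\qquad|\partial_{\rho_2}Q|\le CD^{-1/2}Q. \tag{14}
$$

Let $\bar Q_\rho$ be the form $Q$ evaluated at $(\hat\rho_1,\rho_2)$. At this point $D\ge c(\epsilon+v)^2$. Put

$$
\Gamma(\rho)=\frac{\epsilon^2}{\epsilon+v}\,1_{\{d\le4\epsilon^2\}} .
$$

The form $Q$ is affine in $\rho_1$ and has total degree two in $\rho$. If $\rho'$ is the next value of the chain, expansion using (11) and (14) gives

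$$
E\{\bar Q_{\rho'}(x)\mid\rho\}\le\{1+C\Gamma(\rho)+C\epsilon^3\}\bar Q_\rho(x).
$$

The matrices $A(\rho)$ and $A(\hat\rho_1,\rho_2)$ differ by $O(\epsilon^2)$, and agree when $d_1\ge3\epsilon^2$. Therefore

$$
\bar Q_\rho(A(\rho)x)\le\Big\{1+C\Gamma(\rho)-c\,\frac{d_1d_2}{D}1_{\{d>4\epsilon^2\}}\Big\}\bar Q_\rho(x).
$$

Multiply these bounds along the path. For a unit vector $x$, the value of $\bar Q(M_{0,t}x)$ at time $t$ is at most $C\mathcal M_t\exp(\sum_{s<t}W_s)$. Here $\mathcal M_t$ is a non-negative supermartingale starting at one, and $W_s$ is the value at time $s$ of

$$
W=C\Gamma+C\epsilon^3-c\,\frac{d_1d_2}{D}1_{\{d>4\epsilon^2\}}.
$$

For $q\le1$, the Cauchy–Schwarz inequality yields

$$
E\|M_{0,t}\|^q\le C_\sigma\Big\{E\exp\Big(q\sum_{s<t}W_s\Big)\Big\}^{1/2}. \tag{15}
$$

*Time near the boundary.* Let $\sigma\le a\le L\le1/10$ and $n=\lceil L^2/\sigma^2\rceil$. From every starting point,

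$$
E\,\#\{s<n:\ d\le a\text{ at time }s\}\le Cna/L. \tag{16}
$$

To prove this for one coordinate, choose a function $F$ of its distance from the boundary with $F(0)=F'(0)=0$. Take $F''=1/a$ on $(0,2a)$, take $F''=-2/L$ on $(2a,2a+L)$, and let $F$ be constant thereafter. Then $F'\ge0$ and $0\le F\le3L$.

The drift points away from the boundary. An inward step of length between $\sigma/2$ and $\sigma$ has probability bounded below. Taylor's formula therefore gives

$$
E\Delta F\ge c(\sigma^2/a)1_{\{d_i\le a\}}-C\sigma^2/L .
$$

Summing over time and over the two coordinates proves (16).

*Contraction over a block.* At the beginning of a block choose

$$
(L,g,r)=
\begin{cases}
(K\epsilon^{3/2},\ \epsilon,\ L), & \rho_2\le0,\\
(K\epsilon^{4/3},\ \epsilon^2,\ L^2), & \rho_2>0,
\end{cases}
$$

where $K$ is a large constant. Give the block length $n=\lceil L^2/\sigma^2\rceil$. Call it exceptional if $\rho_2$ exceeds $1/2$ in the first case, or falls below $-1/2$ in the second.

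The inward drift and sub-Gaussian increments bound the exceptional probability by $n^2e^{-c/L^2}$. Since $W\le C\epsilon$, $\epsilon n\le C\epsilon^{-4/3}$ and $L^{-2}\ge c\epsilon^{-8/3}$, this event contributes less than any power of $\sigma$ to $E\exp(q\sum W_s)$, uniformly for $q\le1$.

Let $N_1$ count the times in the block with $d\le4\epsilon^2$, and let $N_2$ count those with $d>c_1L$. By (16), for a small constant $c_1$,

$$
EN_1\le Cn\epsilon^2/L,\qquad EN_2\ge n/2 .
$$

If $\rho_2\le1/2$, then $d_1d_2/D\ge cd$. If $\rho_2\ge-1/2$, then $\Gamma\le C\epsilon^2$ and $d_1d_2/D\ge cd^2$. Thus, outside the exceptional event,

$$
\sum_{\text{block}}W_s\le\Sigma:=CgN_1+C\epsilon^3n-crN_2 .
$$

In both cases $g\epsilon^2/L\le r/K^2$ and $\epsilon^3=o(r)$. For a sufficiently large fixed $K$, it follows that $E\Sigma\le-crn$.

The bound on $EN_1$ holds from every start. The strong Markov property therefore gives $N_1L/(n\epsilon^2)$ a uniform exponential tail. Hence $|\Sigma|/(rn)$ has a uniformly bounded exponential moment. Taylor expansion gives

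$$
Ee^{q\Sigma}\le1-cqrn\qquad\text{whenever }qrn\le c'.
$$

In the two cases, $rn$ is of order $\epsilon^{-1/2}$ and $\epsilon^{1/3}$ respectively. We may thus take $q=c''\epsilon^{1/2}=c''\sigma^{1/5}$. The exceptional contribution is negligible beside $qrn$.

Every block now multiplies the expectation in (15) by at most $1-c_\sigma$. For fixed $\sigma$, the block lengths and $W$ are bounded. Hence $E\|M_{0,t}\|^q$ decays geometrically. Since $q\le1$, the stationary solution satisfies

$$
E|x_0|^q\le E|Be_0|^q\sum_{t\ge0}E\|M_{0,t}\|^q<\infty .\qquad\blacksquare
$$
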